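# Sharp storage threshold for bit commitment over lossy optical channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit commitment becomes possible when a cheating party has limited quantum memory. We ask how much memory can be tolerated when the only quantum link is a phase-insensitive bosonic Gaussian channel, whose noise a cheater may remove. The link is used in one batch under a photon-number occupation constraint $N_S$, classical communication is free, and the same memory bound applies to whichever party cheats. For the pure-loss channel of transmissivity $\eta$, we show that the exact threshold is $g\big(\eta N_S/(1+(1-\eta)N_S)\big)$ per mode, where $g$ is the thermal entropy. This tends to the entanglement cost of the channel as $N_S$ grows. Below the threshold, coherent states and heterodyne detection give string commitment at a positive rate, with exponentially small errors against general attacks. Above it, every asymptotically correct and hiding protocol lets the sender open either of two values with probability tending to one. With thermal noise, we show that the threshold is positive exactly when the link is not entanglement breaking, and we determine it to leading order at high loss. Security extends to sufficiently noisy optical memories, with no bound on the number of photons stored.

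## I. Introduction

Commitment is a basic task for two parties who distrust each other. Alice deposits a message that Bob cannot read until she opens it, and that she cannot change in the meantime. Quantum communication alone cannot achieve this [1]. It can if the cheater's quantum memory is bounded [2] or noisy [3], so the central quantitative question is how much memory an attack requires.

For a noiseless qubit link, Dupuis, Fawzi, and Wehner showed that the cheater must store essentially every transmitted qubit [4]. For optical links only sufficient conditions for security appear to be known, both for photon-counting [5] and for continuous-variable protocols [6]. Bardhan, García-Patrón, Wilde, and Winter proposed optical noisy-storage cryptography as an application of their strong converse for phase-insensitive channels [7]. Furrer *et al.* followed this route [6], and also obtained oblivious transfer. Their protocols use squeezed light and tolerate moderate loss, and their treatment of bosonic memories limits the cheater's photon number. These results leave open where security actually ends.

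In this paper we locate that point for the pure-loss channel. Let $q^*$ be the supremum of the storage rates, in log-dimension per transmitted mode, against which some protocol is secure in the model of Section II-B. With $g(x)=(x+1)\ln(x+1)-x\ln x$, we prove that

$$q^*=g\!\left(\frac{\eta N_S}{1+(1-\eta)N_S}\right). \tag{1}$$

The protocol that attains (1) needs only laser light and heterodyne detection. The converse allows the honest parties arbitrary local quantum operations and entangled inputs.

The right side of (1) is the entanglement of formation of a two-mode squeezed vacuum after one half has crossed the link [8]. As $N_S\to\infty$ it tends to the entanglement cost $g(\eta/(1-\eta))$ of the channel [9]. At high loss this exceeds the two-way quantum capacity $-\ln(1-\eta)$ [10] by an unbounded factor. A cheater can therefore be forced to store far more qubits than the link can deliver. At 20 dB of loss, the two figures are 0.082 and 0.0145 qubits per mode.

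For a link of gain $\tau$ that adds $\xi$ noise photons, we prove that $q^*>0$ if and only if $\xi<\tau$, which is the condition that the link is not entanglement breaking. For fixed $N_S$ and fixed $\xi/\tau<1$, we further obtain

$$q^*=(1+o(1))\,\frac{N_S}{N_S+1}\,\big(\sqrt\tau-\sqrt\xi\big)^2\,\ln\frac1\tau\qquad(\tau\to0). \tag{2}$$

We do not determine $q^*$ exactly at fixed $\tau$ when $0<\xi<\tau$.

Our protocol is modelled on classical commitment over unfair noisy channels [11], and its two rounds of hashing follow [12]. Entanglement cost entered the noisy-storage model in [13], as a property of the memory. Here it appears as a property of the link. The main new step is to count the openings available to a sender who keeps a given amount of entanglement with the receiver. For pure loss, this count and the receiver's uncertainty follow from opposite limits of a single norm inequality, and they balance exactly at (1).

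Section II sets up the model and the norm inequality. Section III proves the converse, the counting bound, and the security of the protocol, and then derives (1) and (2). Section IV lists the remaining questions.

## II. Preliminaries

### A. Phase-insensitive Gaussian channels

Logarithms are natural. On $n$ modes, $W(\beta)$ is the displacement operator and $|\beta\rangle=W(\beta)|0\rangle$. We write $d\beta$ for $d^{2n}\beta/\pi^n$. Thus $\int|\beta\rangle\langle\beta|\,d\beta=I$, and a ball of radius $a\sqrt n$ has measure at most $(ea^2)^n$. Put

$$\hat n=\sum_i a_i^\dagger a_i,\qquad \hat n_\beta=\sum_i(a_i-\beta_i)^\dagger(a_i-\beta_i).$$

Let $\Pi_L$ and $\Pi_{L,\beta}$ project onto $\hat n\le L$ and $\hat n_\beta\le L$. Counting number states gives $\operatorname{Tr}\Pi_L\le e^{ng(L/n)}$.

The phase-insensitive channel $\mathcal P$ with gain $\tau$ and noise $\xi\ge\max\{0,\tau-1\}$ maps $|\beta\rangle$ to a thermal state of mean photon number $\xi$, displaced to $\sqrt\tau\beta$. It is entanglement breaking exactly when $\xi\ge\tau$ [14]. The pure-loss channel $\mathcal E_\eta$ has $\tau=\eta$ and $\xi=0$. The link always has $\tau>0$.

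A sequence of inputs obeys the *photon-number occupation constraint* $N_S>0$ if

$$\operatorname{Tr}\{\Pi_{\lceil nN_S\rceil}\rho^{(n)}\}\to1. \tag{3}$$

By Lemma 1 of [7], it then holds for every $\delta>0$ that

$$\operatorname{Tr}\{\Pi_{n(\tau N_S+\xi+\delta)}\mathcal P^{\otimes n}(\rho^{(n)})\}\to1. \tag{4}$$

We attach a parameter $t$ to each channel. It is $0$ if $\xi\ge\tau$, and $1$ for the identity channel. Otherwise it is the smallest solution in $(0,1)$ of

$$\xi=\frac{(\sqrt\tau-\sqrt t)^2}{1-t}. \tag{5}$$

A solution exists because the right side starts at $\tau$ and has infimum $\max\{0,\tau-1\}$, attained unless $\tau=1$. For pure loss, $t=\eta$. Define

$$E(\mathcal P,N_S)=g\!\left(\frac{tN_S}{1+(1-t)N_S}\right). \tag{6}$$

### B. Commitment with bounded storage

A protocol has a commit phase and an opening phase. In both, the parties perform arbitrary local quantum operations and exchange finitely many classical messages. Once, during the commit phase, Alice sends $n$ modes through $\mathcal P^{\otimes n}$. Her average input obeys (3), uniformly in the committed message. There is no other quantum communication and no prior correlation. The protocol may prescribe waiting times.

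A cheater with *storage rate* $q$ has unlimited energy, computing power, and classical memory, and may replace the link by a perfect one. At each waiting time, however, the cheater must apply an instrument that leaves only classical data and a quantum system of dimension at most $e^{nq}$.

We use three error parameters.

- **Correctness.** If both parties are honest, Bob accepts Alice's message with probability at least $1-\varepsilon_c$.
- **Hiding.** For every cheating Bob and any two messages, his states at the end of the commit phase are within trace distance $\varepsilon_h$.
- **Binding.** Fix any commit strategy of a cheating Alice, any $k$ disjoint sets of messages, and any $k$ opening strategies. Let $p_j$ be the probability that the $j$th strategy makes Bob accept a message in the $j$th set. Then $\sum_jp_j\le1+k\varepsilon_b$.

For a single bit, the last condition is the usual sum-binding condition, as in [2].

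The *storage threshold* $q^*(\mathcal P,N_S)$ is the supremum of $q\ge0$ for which some sequence of protocols, with at least two messages, has all three errors tending to zero against cheaters of storage rate $q$. It is zero if there is no such $q$.

### C. Heterodyne norms and privacy amplification

For $1\le p\le r$, let

$$c_{p,r}=\sup_{x>0}\frac{(1-e^{-x})^{r/p}}{r(1-e^{-x/p})},\qquad \Gamma_{p,r}(q)=\Big(\frac rp-1\Big)q+\ln c_{p,r}.$$

De Palma [15] proved that thermal states determine the Schatten $p\to r$ norm of one-mode heterodyne detection. This is the case $n=1$ of (7) below. We include a short tensorization argument; see [16] for recent multimode results on Gaussian optimizers.

**Lemma 1.** *For every operator $\omega\ge0$ on $n$ modes,*

$$\int\langle\beta|\omega|\beta\rangle^r\,d\beta\le c_{p,r}^{\,n}\|\omega\|_p^r. \tag{7}$$

*Moreover, let $q=g(M)>0$ and $\delta>0$.*

*(a) There are $1<p<r\le2$ with $\Gamma_{p,r}(q)\le(r-1)\,[\,q-\ln(M+1)-1+\delta\,]$.*

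*(b) There are $1<p<r$ with $\Gamma_{p,r}(q)\le1+\ln M-q+\delta$.*

*Proof.* Let $A$ be the first mode and $A'$ the others. Put $\rho=\omega^p$ and $\omega_\alpha=\langle\alpha|_A\,\omega\,|\alpha\rangle_A$. The quantity $\operatorname{Tr}X^{1/p}Y^{1-1/p}$ does not decrease under partial trace [17]. Hence, for every state $\sigma$ on $A'$,

$$\operatorname{Tr}\omega_\alpha\sigma^{1-1/p}=\operatorname{Tr}\rho^{1/p}\big(|\alpha\rangle\langle\alpha|\otimes\sigma\big)^{1-1/p}\le\langle\alpha|\rho_A^{1/p}|\alpha\rangle .$$

By duality, $\|\omega_\alpha\|_p\le\langle\alpha|\rho_A^{1/p}|\alpha\rangle$. Apply (7) for $n-1$ modes to $\omega_\alpha$, and then for one mode to $\rho_A^{1/p}$. Since $\|\rho_A^{1/p}\|_p=\|\omega\|_p$, induction gives (7).

For the two estimates, write $\phi(x)=x/(e^x-1)$ and $m=1/(e^x-1)$. Then $1-e^{-x}=1/(m+1)$ and $\phi(x)=g(m)-\ln(m+1)$.

(a) Let $\gamma=1/[(M+1)\ln(1+1/M)]\in(0,1)$ and $1/p=1-\gamma(r-1)/r$. As a function of $\ln x$, the quantity $\ln(1-e^{-x})$ has derivative $\phi(x)$, and its first two derivatives are bounded. Expanding uniformly in $x$ as $r\downarrow1$ gives

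$$\frac{\ln c_{p,r}}{r-1}=\sup_{m>0}\,[\gamma g(m)-\ln(m+1)]-1+O(r-1).$$

The supremum is attained at $m=M$, because $(m+1)\ln(1+1/m)$ is decreasing. Now use $r/p-1=(1-\gamma)(r-1)$.

(b) Let $\mu=1/[M\ln(1+1/M)]>1$ and $r=\mu p$. From $1/(1-e^{-y})\le1+1/y$ we get

$$c_{p,r}\le\sup_{x>0}\frac{(1-e^{-x})^\mu}{\mu x}+\frac1r=\frac{M}{(M+1)^\mu}+\frac1r .$$

Here the maximum occurs where $\mu\phi(x)=1$, that is, at $m=M$. Let $p\to\infty$ and use $\mu[g(M)-\ln(M+1)]=1$. ∎

For a classical-quantum state $\sum_x|x\rangle\langle x|\otimes\rho_x$ and $1<r\le2$, put

$$Q_r=\inf_\sigma\sum_x\big\|\sigma^{\frac{1-r}{2r}}\rho_x\,\sigma^{\frac{1-r}{2r}}\big\|_r^r ,$$

where $\sigma$ ranges over states. We use three facts about this quantity.

First, processing the side information does not increase $Q_r$ [18].

Second, revealing a $J$-valued function of $x$ and of classical side information multiplies $Q_r$ by at most $J^{r-1}$. This is seen by replacing $\sigma$ with $\sigma\otimes I/J$.

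Third, Dupuis's privacy amplification theorem [19] states that a uniformly random function $f$ with $J$ values satisfies

$$\mathbb E_f\,\frac12\Big\|\sum_x|f(x)\rangle\langle f(x)|\otimes\rho_x-\frac IJ\otimes\sum_x\rho_x\Big\|_1\le\big(J^{r-1}Q_r\big)^{1/r}. \tag{8}$$

By homogeneity, all three facts also hold for subnormalized states.

## III. Storage threshold for phase-insensitive Gaussian channels

Two observations explain the form of (1).

- A cheater can simulate the link while keeping the entanglement between the parties near $E(\mathcal P,N_S)$ per mode. With that much memory, the attack of [1] can be carried out.
- Suppose Alice modulates coherent states with variance $N$ over $\mathcal E_\eta$, and the storage rate is $g(M)$. A cheating Bob can be expected to locate her amplitudes up to variance $(M+1)N/(N+1)$. A cheating Alice can be expected to steer them over variance $M/\eta$. The first variance exceeds the second exactly when $M<\eta N/(1+(1-\eta)N)$.

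We now prove both sides for arbitrary attacks.

### A. Converse

The following simulation is a Kraus form of finite-resource teleportation [20], combined with (4).

**Lemma 2.** *(a) If $q>E(\mathcal P,N_S)$, there are channels $\widetilde{\mathcal P}_n$ with Kraus operators of rank at most $e^{nq}$ whose outputs differ from those of $\mathcal P^{\otimes n}$ by $o(1)$ in trace norm. This holds for every input sequence obeying (3), including any reference system.*

*(b) If $t<1$ and $q>g(t/(1-t))$, the same holds for all inputs, with an error that is uniformly exponentially small.*

*Proof.* Suppose first that $t<1$. For $\gamma\ge0$ and $z\in\mathbb C^n$, define

$$K_z^\gamma=(1-t)^{n/2}\,W(\gamma z)\,t^{\hat n/2}\,W(-z).$$

These operators satisfy $\int K_z^{\gamma\dagger}K_z^\gamma\,dz=I$. On the input $|\beta\rangle$, the variable $z-\beta$ is Gaussian with variance $1/(1-t)$ per mode. The output is the coherent state at $\gamma\beta+(\gamma-\sqrt t)(z-\beta)$.

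The operators therefore represent the phase-insensitive channel with gain $\gamma^2$ and noise $(\gamma-\sqrt t)^2/(1-t)$. By (5), the choice $\gamma=\sqrt\tau$ gives $\mathcal P^{\otimes n}$. If $\xi>\tau$, we append a random displacement, which does not affect ranks.

Now take $\gamma=\sqrt t/(1+(1-t)N_S)$. Then

$$\gamma^2N_S+\frac{(\gamma-\sqrt t)^2}{1-t}=\frac{tN_S}{1+(1-t)N_S}.$$

Let $L=ng^{-1}(q)$. By (4), the output of the channel $\{K_z^\gamma\}$ has weight $1-o(1)$ on $\Pi_L$. Since $K_z^{\sqrt\tau}=W((\sqrt\tau-\gamma)z)K_z^\gamma$, replacing $K_z^{\sqrt\tau}$ by

$$W\big((\sqrt\tau-\gamma)z\big)\,\Pi_L\,K_z^\gamma$$

changes the dilated output vector by $o(1)$. These operators have rank at most $e^{nq}$. Complete them to a channel with rank-one operators that output the vacuum. For the identity channel, use $\Pi_L$ and the same completion. This proves (a).

For (b), take $\gamma=0$. The output of $\{K_z^0\}$ is thermal with mean $t/(1-t)$ per mode, whatever the input. Its weight outside $\Pi_L$ is exponentially small. ∎

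**Theorem 1 (Converse).** *If $q>E(\mathcal P,N_S)$, every sequence of protocols as in Section II-B, with at least two messages, satisfies*

$$\liminf_{n\to\infty}\big(2\varepsilon_c+\sqrt{2\varepsilon_h}+2\varepsilon_b\big)\ge1$$

*against cheaters of storage rate $q$. If $\varepsilon_c,\varepsilon_h\to0$, Alice can open either of two messages with probability tending to one.*

*Proof.* Choose $E(\mathcal P,N_S)<q'<q$ and apply Lemma 2(a) with $q'$. Either cheater can implement $\widetilde{\mathcal P}_n$ in place of the link and record its Kraus index. This changes the outcome of an honest execution by $o(1)$.

Purify the local operations of both parties, and fix two messages $w=0,1$. Let $h$ consist of the Kraus index and the classical transcript. Conditioned on $h$, the joint state is a known subnormalized vector $\psi_w(h)$.

This vector is a product before the link is used. Afterwards its Schmidt rank is at most $e^{nq'}$, and local operations with classical messages cannot increase that rank. So at each waiting time Alice can compress her side, without error, to dimension $e^{nq'}$. Bob does not know $w$, but can compress to the span of his two supports, of dimension at most $2e^{nq'}$. For large $n$, both purified strategies thus have storage rate $q$.

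Apply the hiding condition to purified Bob. His two states, including $h$, have root fidelity at least $1-\varepsilon_h$. By Uhlmann's theorem there are unitaries $U_h$ on Alice's side such that

$$\int\langle\psi_1(h)|U_h|\psi_0(h)\rangle\,dh\ge1-\varepsilon_h .$$

Purified Alice commits to $0$. She then either opens honestly, or applies $U_h$ and follows the honest opening of $1$. Her success probabilities satisfy

$$p_0\ge1-\varepsilon_c-o(1),\qquad p_1\ge1-\varepsilon_c-\sqrt{2\varepsilon_h}-o(1).$$

Comparison with $p_0+p_1\le1+2\varepsilon_b$ completes the proof. ∎

### B. Counting the openings

Once Alice's memory is bounded, her classical data confine Bob's modes to a subspace of dimension at most $e^{nq}$. We need to bound the volume of amplitudes near which this subspace contains states. Put

$$\Lambda(\nu)=\frac1{\ln(1+1/\nu)} .$$

This is the logarithmic mean of $\nu$ and $\nu+1$, so it is increasing and concave.

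**Lemma 3.** *Fix $q=g(M)>0$, $\zeta\ge0$, and $\varrho>0$. Let $B$ be either of*

$$B=\ln M-q\qquad(\text{allowed only if }\zeta=0), \tag{9}$$

$$B=2\ln\Big(\sqrt\zeta+\sqrt{q\,\Lambda\big((\sqrt\zeta+\varrho)^2\big)}\Big). \tag{10}$$

*For every $\delta>0$ there are $\delta_0,c>0$ such that the following holds for all large $n$. Let $P$ be any nonzero projector of rank at most $e^{nq}$. Let $m_P(\beta)$ count the eigenvalues of $P\,\Pi_{n(\zeta+\delta_0),\beta}\,P$ that are at least $e^{-cn}$. Then*

$$\int_{|\beta|\le\varrho\sqrt n}m_P(\beta)\,d\beta\le e^{n(1+B+\delta)}\operatorname{Tr}P. \tag{11}$$

*The conclusion persists if $c$ is decreased.*

*Proof for (9).* Take $p,r$ from Lemma 1(b), with $\delta/2$ in place of $\delta$. For $0<T<1$, put $\omega=\mathcal E_T^{\otimes n}(P)$. Since $\mathcal E_T(I)=I/T$ and $\operatorname{Tr}\omega=\operatorname{Tr}P$, we have $\|\omega\|_p\le T^{-n}(\operatorname{Tr}P)^{1/p}$. Also,

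$$m_P(\beta)\le e^{cn}(1-T)^{-n\delta_0}\operatorname{Tr}\{P(1-T)^{\hat n_\beta}\}=e^{cn}(1-T)^{-n\delta_0}\langle\sqrt T\beta|\omega|\sqrt T\beta\rangle .$$

Because $m_P$ is an integer, $m_P\le m_P^r$. Hence (7) gives

$$\frac1{\operatorname{Tr}P}\int m_P\,d\beta\le\exp\Big\{n\big[\Gamma_{p,r}(q)+rc-r\delta_0\ln(1-T)-(1+r)\ln T\big]\Big\}.$$

Choose $T$ close to one, and then choose $\delta_0$ and $c$ small.

*Proof for (10).* Since $m_P\le\operatorname{Tr}P$, it suffices to bound the measure of the compact set

$$\Omega=\{\beta:\ |\beta|\le\varrho\sqrt n,\ m_P(\beta)>0\},$$

which we may assume is nonempty. We first enlarge the range of $P$ so that a small overlap becomes a bound on mean energy. This uses polynomial filtering, in the spirit of [21]. We then estimate the mean width of $\Omega$.

*Step 1: filtering.* Fix $\delta_0>0$ and write $\zeta_1=\zeta+\delta_0$ and $\zeta_2=\zeta+2\delta_0$. We claim that, for small $c$, there is a subspace $V$ of bounded photon number with the following properties. Its dimension is at most $e^{n(q+\delta_0)}$, and for every $\beta\in\Omega$ it contains a unit vector $\chi_\beta$ with

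$$\langle\chi_\beta|\hat n_\beta|\chi_\beta\rangle\le n\zeta_2. \tag{12}$$

The Gaussian identity $\operatorname{Tr}\{2^{-\hat n_\beta}(3/2)^{\hat n}\}=4^ne^{|\beta|^2}$ implies

$$\|\Pi_{n\zeta_1,\beta}(I-\Pi_L)\|^2\le2^{n\zeta_1}4^ne^{n\varrho^2}(2/3)^L\le e^{-2n}$$

for a suitable integer $L=O(n)$ with $L\ge n\zeta_1$.

For $\beta\in\Omega$, apply $\Pi_L$ to a top eigenvector of $P\Pi_{n\zeta_1,\beta}P$. If $c\le1$ and $n$ is large, the resulting vector $\varphi$ satisfies

$$\|\varphi\|\le1,\qquad\|\Pi_{n\zeta_1,\beta}\varphi\|^2\ge e^{-cn}/4 .$$

Choose $\delta_1>0$ with $2g(\delta_1)<\delta_0$, and put $d=\lceil\delta_1n\rceil$. Let $V$ be spanned by the images of the range of $\Pi_LP$ under all normally ordered monomials of degree at most $2d$ in the $a_i$ and $a_i^\dagger$. There are at most $e^{2ng(d/n)}$ such monomials, so $V$ has the claimed dimension.

Put $b=(\sqrt{L+2d+1}+\varrho\sqrt n)^2=O(n)$ and

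$$\mu_j=\langle\varphi|(I-\hat n_\beta/b)^j|\varphi\rangle .$$

The operator $\hat n_\beta$ raises the photon number by at most one. For $j\le2d+1$ we may therefore replace it by its compression to $\Pi_{L+2d+1}$, which lies between $0$ and $b$. These $\mu_j$ are thus moments of a measure on $[0,1]$ of mass at most one. Log-convexity of moments gives

$$\frac{\mu_{2d+1}}{\mu_{2d}}\ge\mu_{2d}^{1/2d}\ge\Big(\frac{e^{-cn}}4\Big)^{1/2d}\Big(1-\frac{n\zeta_1}b\Big)\ge1-\frac{n\zeta_1}b-\frac{cn+2}{2d}.$$

The middle inequality uses the spectral decomposition of $\hat n_\beta$ itself and the fact that $2d$ is even.

Let $\chi_\beta\in V$ be the normalization of $(I-\hat n_\beta/b)^d\varphi$. Its mean value of $\hat n_\beta$ is $b(1-\mu_{2d+1}/\mu_{2d})$, which is at most $n\zeta_1+b(cn+2)/2d$. Since $b/d$ is bounded independently of $c$, this gives (12) for small $c$ and large $n$.

*Step 2: mean width.* Let $G\in\mathbb C^n$ have independent standard complex Gaussian entries, and put

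$$O_G=\sum_i(\bar G_ia_i+G_ia_i^\dagger),\qquad \nu_0=(\sqrt{\zeta_2}+\varrho)^2 .$$

By (12), the mean amplitude of $\chi_\beta$ is within $\sqrt{n\zeta_2}$ of $\beta$, and its mean photon number is at most $n\nu_0$. In particular,

$$2\operatorname{Re}\langle G,\beta\rangle\le\langle\chi_\beta|O_G|\chi_\beta\rangle+2|G|\sqrt{n\zeta_2}. \tag{13}$$

For $\theta>0$, put $\kappa=\theta^2\Lambda'(\nu_0)$ and

$$F(s)=\mathbb E\,\ln\operatorname{Tr}_V\exp\big(\sqrt s\,\theta O_G-s\kappa\hat n\big),\qquad0\le s\le1,$$

with both operators compressed to $V$. Let the corresponding Gibbs state have eigenvalues $w_j$, eigenvectors $|j\rangle$, and mean photon number $n\nu$.

Write $\mathcal L(x,y)=(x-y)/(\ln x-\ln y)$. The second derivative of $\ln\operatorname{Tr}\exp$ in a Hermitian direction $X$ is at most $\sum_{j,k}|\langle j|X|k\rangle|^2\mathcal L(w_j,w_k)$. Gaussian integration by parts over the $2n$ real coordinates of $G$ therefore yields

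$$F'(s)\le\mathbb E\Big[\theta^2\sum_{i,j,k}|\langle j|a_i|k\rangle|^2\mathcal L(w_j,w_k)-\kappa n\nu\Big].$$

Replacing $\mathcal L(w_j,w_k)$ by $w_k$ makes the triple sum at most $n\nu$. Replacing it by $w_j$ makes the sum at most $n(\nu+1)$. Since $\mathcal L$ is concave, homogeneous, and increasing, the triple sum is at most $n\Lambda(\nu)$. Concavity of $\Lambda$ and the choice of $\kappa$ now give

$$F'(s)\le n\big[\theta^2\Lambda(\nu_0)-\kappa\nu_0\big].$$

At the endpoints, $F(0)=\ln\dim V$ and

$$F(1)\ge\theta\,\mathbb E\max_\chi\langle\chi|O_G|\chi\rangle-\kappa n\nu_0 ,$$

where $\chi$ ranges over unit vectors in $V$ of mean photon number at most $n\nu_0$. The expected maximum is thus at most $n(q+\delta_0)/\theta+n\theta\Lambda(\nu_0)$. Optimizing $\theta$ and using (13), we find

$$\mathbb E\sup_{\beta\in\Omega}\operatorname{Re}\langle G,\beta\rangle\le n\Big(\sqrt{\zeta_2}+\sqrt{(q+\delta_0)\Lambda(\nu_0)}\Big).$$

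By Urysohn's inequality [22], the volume of $\Omega$ is at most that of the ball whose radius is the left side divided by $\mathbb E|G|=(1-o(1))\sqrt n$. For small $\delta_0$, this gives (11). ∎

### C. The protocol and its security

Fix $0<N<N_S$ and put

$$\lambda^2=\frac N{N+1},\qquad u=\sqrt\tau+\frac{\sqrt\xi}N,\qquad\zeta=\frac\xi{\lambda^2},\qquad\varrho=2u\sqrt N .$$

These parameters satisfy

$$(u-\sqrt\tau)^2N+\xi=\zeta,\qquad u\lambda-\sqrt\zeta=\lambda(\sqrt\tau-\sqrt\xi). \tag{14}$$

**Theorem 2 (Achievability).** *Let a cheating Alice have storage rate $q_A=g(M_A)>0$, and a cheating Bob storage rate $q_B=g(M_B)>0$. Let $B$ be given by (10), or by (9) if $\xi=0$, with $q=q_A$. Suppose that*

$$0<R<R_0:=\ln\big[u^2\lambda^2(M_B+1)\big]-q_B-B. \tag{15}$$

*Then there are protocols with $\lceil e^{nR}\rceil$ messages whose three errors decay exponentially in $n$. They use coherent states, heterodyne detection, and one waiting time. The honest parties need no quantum memory.*

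*Proof.* Choose $\delta>0$ with $R+6\delta<R_0$, and take $\delta_0$ and $c\le\delta$ from Lemma 3.

Partition $\mathbb C^n$ into cubes of a small side length $\Delta$, independent of $n$, with one cube centered at the origin. Each cube has measure $v=(\Delta^2/\pi)^n$. Let $\mathcal X$ be the set of centers of the cubes that meet the ball $|x|^2\le2nN$. For small $\Delta$, all these cubes lie in the ball $|x|\le2\sqrt{nN}$. Set

$$J_1=\Big\lceil\frac{e^{n(1+B+3\delta)}}{v\,u^{2n}}\Big\rceil,\qquad J_2=\lceil e^{n\delta}\rceil,\qquad J_3=\lceil e^{nR}\rceil ,$$

taking $\Delta$ small enough that the fraction exceeds one. To commit to $w\in\mathbb Z_{J_3}$, the parties proceed as follows.

1. Alice draws a centered circular Gaussian vector $X\in\mathbb C^n$ with variance $N$ per mode and sends $|X\rangle$. She records the center $x$ of its cube, or $x=0$ if that center is not in $\mathcal X$. Bob heterodynes and obtains $Y$.
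2. The parties wait.
3. Bob sends a uniformly random function $f_1:\mathcal X\to\mathbb Z_{J_1}$. Alice replies with $s_1=f_1(x)$.
4. Bob sends a uniformly random function $f_2:\mathcal X\to\mathbb Z_{J_2}$. Alice replies with $s_2=f_2(x)$.
5. Alice sends a uniformly random function $f_3:\mathcal X\to\mathbb Z_{J_3}$, together with $w+f_3(x)$.

To open, Alice reveals $x$, which determines $w$. Bob accepts if $x\in\mathcal X$, both hash values agree, and

$$|Y-ux|^2\le n(1+\zeta+\delta_0/3). \tag{16}$$

*Correctness.* The average input is thermal with mean $N<N_S$, so it obeys (3). By (14), $Y-uX$ is Gaussian with variance $1+\zeta$ per mode. For small $\Delta$, the probability that the cube of $X$ is not represented in $\mathcal X$, or that (16) fails, is exponentially small.

*Hiding.* Give Bob the state $|X\rangle$ itself. Refine his storage instrument so that each classical outcome corresponds to a single Kraus operator $K$, of rank at most $e^{nq_B}$. Both changes can only help him.

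Let $\Theta$ be the average input state. In the variable $\beta=X/\lambda$, Alice's ensemble is $\Theta^{1/2}|\beta\rangle\langle\beta|\Theta^{1/2}d\beta$. Condition on Bob's outcome and take the polar decomposition of $K\Theta^{1/2}$. Up to an isometry, his side information is then described by

$$\rho_x=\int_{\lambda\beta\in\text{cube}(x)}\rho^{1/2}|\beta\rangle\langle\beta|\rho^{1/2}\,d\beta,\qquad x\in\mathcal X,$$

where $\rho$ is a state of rank at most $e^{nq_B}$. We have omitted the cubes outside $\mathcal X$. Averaged over Bob's outcome, they have exponentially small probability.

Take $p,r$ from Lemma 1(a) with $q=q_B$. Define $\gamma\in(0,1)$ by $1/p=1-\gamma(r-1)/r$, and choose $\sigma=\rho^\gamma/\operatorname{Tr}\rho^\gamma$ in the definition of $Q_r$. The triangle and Hölder inequalities on each cube give

$$Q_r\le\big(v\lambda^{-2n}\operatorname{Tr}\rho^\gamma\big)^{r-1}\int\langle\beta|\rho^{1/p}|\beta\rangle^r\,d\beta\le(v\lambda^{-2n})^{r-1}e^{n\Gamma_{p,r}(q_B)} .$$

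The second step uses (7) and $\operatorname{Tr}\rho^\gamma\le e^{nq_B(1-\gamma)}$.

However Bob chooses $f_1$ and $f_2$, steps 3 and 4 multiply $Q_r$ by at most $(J_1J_2)^{r-1}$. By (8), the pad $f_3(x)$ is therefore uniform and independent of his view, up to trace distance

$$\Big(J_1J_2J_3\,v\lambda^{-2n}\,e^{n[q_B-\ln(M_B+1)-1+\delta]}\Big)^{\frac{r-1}r}\le\big(8e^{-n\delta}\big)^{\frac{r-1}r}.$$

Hence $\varepsilon_h$ is exponentially small.

*Binding.* Bob's messages do not depend on $Y$, so we may postpone his measurement until the opening. Purify Alice's preparation, refine her storage instrument, and condition on its outcome. Bob's modes are then in a state $\rho$ of rank $D\le e^{nq_A}$, independent of $f_1$ and $f_2$. All subsequent actions of Alice merely decompose $\rho$ into positive parts. The bounds below are uniform in $\rho$.

Let $A_x$ be the measurement operator of the test (16). For small $\Delta$ and every $x'$ in the cube of $x$,

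$$A_x\le\int_{|y-ux'|^2\le n(1+\zeta+2\delta_0/3)}|y\rangle\langle y|\,dy .$$

The right side is a function of $\hat n_{ux'}$. It is at most $I$, and for each $s>0$ it is at most

$$e^{sn(1+\zeta+2\delta_0/3)}\,(1+s)^{-n-\hat n_{ux'}} .$$

Taking $s$ small, and decreasing $c$ if necessary, we obtain

$$A_x\le\Pi_{n(\zeta+\delta_0),\,ux'}+e^{-cn}I. \tag{17}$$

From now on $A_x$ is compressed to the support of $\rho$, and all new operators act on that support. Put $\epsilon=2e^{-cn}$.

*Step 1: a short list of openings.* We construct operators $T_x$ and $Z\ge0$ such that

$$A_x\le T_x+Z,\qquad0\le T_x\le I,\qquad\sum_xT_x\le J_1I,\qquad\operatorname{Tr}\rho Z=O(n\sqrt\epsilon). \tag{18}$$

Let $\ell=\lceil\log_2D\rceil$. For $1\le j\le\ell$, let $P_j$ project onto the eigenvalues of $\rho$ in $(2^{-j},2^{1-j}]$. Let $P_0$ project onto the remaining ones. In every case, $\|\rho P_j\|\operatorname{Tr}P_j\le2$.

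Let $F_{x,j}$ project onto the eigenvalues of $P_jA_xP_j$ above $\epsilon$, and put $F_x=\sum_jF_{x,j}$. By (17), $\operatorname{rank}F_{x,j}\le m_{P_j}(ux')$ for every $x'$ in the cube of $x$. Average over each cube and apply Lemma 3. For large $n$, this gives

$$\sum_x\operatorname{Tr}\rho F_x\le2(\ell+1)\,\frac{e^{n(1+B+\delta)}}{v\,u^{2n}}\le\epsilon J_1 .$$

Let $H$ project onto the eigenvalues of $\sum_xF_x$ that are at most $J_1$, and set $T_x=HF_xH$. Markov's inequality gives $\operatorname{Tr}\rho H^\perp\le\epsilon$.

For any $0\le A\le I$, projector $F$, and $0<a\le1$, the Cauchy–Schwarz inequality gives

$$A\le FAF+aI+(2/a)F^\perp AF^\perp .$$

Apply this with $a=\sqrt\epsilon$, first to $(A_x,F_x)$ and then to $(F_x,H)$. The pinching inequality $A_x\le(\ell+1)\sum_jP_jA_xP_j$ shows that $F_x^\perp A_xF_x^\perp\le(\ell+1)\epsilon I$. Thus (18) holds with

$$Z=(2\ell+4)\sqrt\epsilon\,I+(2/\sqrt\epsilon)H^\perp .$$

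*Step 2: the first hash.* For each $s_1$, the operator $\sum_{x:f_1(x)=s_1}T_x$ is a sum of independent positive contractions, with mean at most $I$. The matrix Chernoff bound [23] shows that its norm exceeds $n$ with probability at most $D(e/n)^n$. Since $J_1D=e^{O(n)}$, we may assume, at a superexponentially small cost, that

$$\sum_{x:f_1(x)=s_1}T_x\le nI\qquad\text{for all }s_1. \tag{19}$$

*Step 3: the second hash.* Fix such an $f_1$ and a value $s_1$. For $s\in\mathbb Z_{J_2}$, define

$$S_s=\sum_xT_x,\qquad C_s=\sum_{x\ne x'}T_xT_{x'},$$

where the sums run over points with hash values $(s_1,s)$. Put $\Xi=\sum_sC_s^2$. From $T_x^2\le T_x$ we get $C_s\ge S_s^2-S_s\ge S_s-I$. Operator monotonicity of the square root then gives

$$S_s\le I+\Xi^{1/2}\qquad\text{for all }s. \tag{20}$$

To estimate $\Xi$, color the points independently and uniformly with two colors. Split $S_s=S_s'+S_s''$ accordingly, so that $C_s=4\,\mathbb E_{\rm color}[S_s'S_s'']$. By convexity of $X\mapsto X^\dagger X$ and by (19),

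$$C_s^2\le16\,\mathbb E_{\rm color}\big[S_s''(S_s')^2S_s''\big]\le16n\,\mathbb E_{\rm color}\big[S_s''S_s'S_s''\big].$$

Given the colors, $S_s'$ and $S_s''$ are independent under the choice of $f_2$, and $\mathbb E_{f_2}S_s'\le(n/J_2)I$. Also $\sum_s(S_s'')^2\le n^2I$. Therefore

$$\mathbb E_{f_2}\Xi\le\frac{16n^4}{J_2}I,\qquad\text{and so}\qquad\mathbb E_{f_2}\Xi^{1/2}\le\frac{4n^2}{\sqrt{J_2}}I. \tag{21}$$

*Step 4: the cheating probability.* Let $\rho_{s_1}$ be the subnormalized state of Bob's modes after Alice answers $s_1$. It does not depend on $f_2$. Her next answer splits it into parts $\rho_{s_1s_2}$, which may depend on $f_2$.

Given the full commit transcript, disjoint sets of messages correspond to disjoint sets of points with hash values $(s_1,s_2)$. Using (18), then (20) and (21), any $k$ opening strategies satisfy

$$\sum_{j=1}^kp_j\le k\operatorname{Tr}\rho Z+\mathbb E_{f_2}\sum_{s_1,s_2}\operatorname{Tr}\rho_{s_1s_2}S_{s_2}\le k\operatorname{Tr}\rho Z+1+\frac{4n^2}{\sqrt{J_2}} .$$

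Here $S_{s_2}$ is formed with the corresponding $s_1$. Averaging over $f_1$ and over Alice's classical outcome shows that $\varepsilon_b$ is exponentially small. ∎

### D. The threshold

**Corollary 1 (Storage threshold).** *Consider the model of Section II-B, with $\tau>0$ and $N_S>0$.*

*(a) For the pure-loss channel with $0<\eta\le1$, the threshold is given by (1). At any storage rate $g(M)$ with $0<g(M)<q^*$, every positive commitment rate below*

$$\ln\frac{\eta N_S(M+1)}{(N_S+1)M}$$

*is achievable with exponentially small errors.*

*(b) For every phase-insensitive channel, $q^*\le E(\mathcal P,N_S)$. Moreover, $q^*>0$ if and only if $\mathcal P$ is not entanglement breaking.*

*(c) If $\tau\to0$ with $N_S$ and $\xi/\tau\in[0,1)$ fixed, then $q^*/E(\mathcal P,N_S)\to1$ and (2) holds.*

*Proof.* All upper bounds come from Theorem 1. For the lower bounds, set $q_A=q_B=q=g(M)$ in Theorem 2.

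(a) With $\xi=0$ and the choice (9), we have $R_0=\ln[\eta\lambda^2(M+1)/M]$. This is positive exactly when $M<\eta N/(1+(1-\eta)N)$. Let $N\uparrow N_S$.

(b) If $\xi\ge\tau$, then $t=0$ and $E=0$. Otherwise use (10). By (14), $R_0$ is positive whenever

$$\sqrt{q\,\Lambda\big((\sqrt\zeta+\varrho)^2\big)}+u\lambda\big(1-e^{-q/2}\big)<\lambda(\sqrt\tau-\sqrt\xi). \tag{22}$$

This holds for all sufficiently small $q>0$.

(c) In this limit $u=O(\sqrt\tau)$, and $(\sqrt\zeta+\varrho)^2$ is a fixed multiple of $\tau$. The value of $\Lambda$ in (22) is therefore $(1+o(1))/\ln(1/\tau)$. For any fixed $0<a<1$, inequality (22) eventually holds with

$$q=a\lambda^2(\sqrt\tau-\sqrt\xi)^2\ln(1/\tau).$$

On the other hand, (5) gives $t=(1+o(1))(\sqrt\tau-\sqrt\xi)^2$. Since $g(x)\sim x\ln(1/x)$ as $x\to0$, the bound $E(\mathcal P,N_S)$ has the asymptotic form (2). Let $a\uparrow1$ and $N\uparrow N_S$. ∎

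Lemma 2 can also be applied to the cheater's memory instead of the link.

**Corollary 2 (Noisy optical storage).** *Replace the dimension bound by the following restriction. During the wait, a cheater's quantum data must pass through $\lceil\nu n\rceil$ uses of a phase-insensitive channel with parameter $t_m<1$, where $\nu>0$. The encoding is arbitrary and its photon number is unconstrained. Then Theorem 2 remains valid for all $q_A,q_B>\nu\,g(t_m/(1-t_m))$. In particular, commitment over $\mathcal E_\eta$ is secure at a positive rate whenever*

$$\nu\,g\!\left(\frac{t_m}{1-t_m}\right)<g\!\left(\frac{\eta N_S}{1+(1-\eta)N_S}\right).$$

*Proof.* Let $q$ be the cheater's rate, $q_A$ or $q_B$. By Lemma 2(b), the memory is exponentially close, on all inputs, to a channel with Kraus operators of rank at most $e^{nq}$. A cheater with storage rate $q$ can simulate that channel by recording the Kraus index and storing the range of the corresponding operator. The protocol has one waiting time, so each security error changes by an exponentially small amount. ∎

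## IV. Conclusion

We have determined how much quantum memory is needed to break commitment over a pure-loss optical link, when the link is used in one batch under a photon-number occupation constraint and both parties are subject to the same memory bound. Squeezed light, entangled inputs, and collective receivers cannot improve on the threshold reached by a laser and a heterodyne detector. With thermal noise, the same equipment gives security on every phase-insensitive link that is not entanglement breaking, and it is optimal to leading order at high loss.

Several questions remain. We expect $q^*=E(\mathcal P,N_S)$ for thermal attenuators at every transmissivity, but have proved it for $0<\xi<\tau$ only in the limit (2). Corollary 2 is a sufficient condition and need not be tight. We have not treated oblivious transfer. Finally, the protocol uses fully random hash functions, and a practical version would need efficient hashing and finite-blocklength estimates.
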